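\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\Xscr{\mathcal{X}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Q{\mathbb{Q}}
\newcommand\one{{\bf 1}}

\title{A Tight Lower Bound for \\ One-Probe Set Membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Buhrman, Miltersen, Radhakrishnan, and Venkatesh \cite{BMRV} showed that a set of at most $k$ elements from a universe of size $N$ can be stored in $O(k \log N/\epsilon^2)$ bits so that a membership query reads one bit and errs with probability at most $\epsilon$. Their lower bound is smaller by a factor of $\epsilon^{-1}\log(1/\epsilon)$. We close this gap for $k \geq \log (N/k)$ and $N \geq k/\epsilon^3$: the optimal space is $\Theta(k\log(N/k)/\epsilon^2)$. For all other parameters, we determine it within a factor of $O(\log(1/\epsilon))$. The bounds parallel an observation from bandit learning \cite{VRD}, that features which are both few and accurate must be {\it informative}.
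\end{abstract}

\section{Introduction}

Buhrman, Miltersen, Radhakrishnan, and Venkatesh \cite{BMRV} asked how compactly a set can be stored if each membership query may read only one bit. A bit vector does the job with $N$ bits, where $N$ is the size of the universe. They discovered that much less is needed if the query is randomized and may err with probability $\epsilon$: for sets of at most $k$ elements, $O(k\log N/\epsilon^2)$ bits suffice. They also proved that
$$\Omega\left(\frac{k \log N}{\epsilon \log(1/\epsilon)}\right)$$
bits are necessary when $k/N^{1/3} \leq \epsilon \leq 1/4$. The bounds agree for constant $\epsilon$, but they leave open whether the price of accuracy is closer to $1/\epsilon$ or to $1/\epsilon^2$. To our knowledge, this gap has stood since their paper first appeared in 2000.

A similar tradeoff between dimension and accuracy arises in bandit learning. Du, Kakade, Wang, and Yang \cite{DKWY} use the fact that a needle in a haystack of $N$ actions can be approximated to uniform accuracy $\epsilon$ by $d = O(\log N/\epsilon^2)$ features that do not depend on where the needle lies. Van Roy and Dong \cite{VRD}, using the analysis of confidence widths from \cite{RVR}, explain why such {\it uninformative} features cannot exist when $\epsilon\sqrt{d}$ is small and $N$ is large: they would let an agent find the needle in few trials. We describe data structures in the same terms. The probe distributions of a membership scheme are features, and the stored bits are their coefficients. The features are uninformative, since they are fixed before the set is known, and they must approximate every placement of $k$ needles.

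We show that with $k$ needles the governing quantity is $\epsilon^2 d/k$. It must be at least of order $\min\{k, \log(\epsilon^2 N/k)\}$. Consequently, the price of accuracy is $1/\epsilon^2$, and the construction of \cite{BMRV} is optimal up to a constant factor when $k \geq \log(N/k)$ and $N \geq k/\epsilon^3$. A second bound loses a factor of $\log(1/\epsilon)$, but it covers small $k$ and arbitrary real features. It also improves lower bounds for quantum membership and sparse recovery.

Several earlier results are close to ours. For a single needle, Alon's theorem on perturbed identity matrices \cite{Alon} gives $d = \Omega(\log N/(\epsilon^2\log(1/\epsilon)))$. For the related problem of sparse recovery, Nelson, Nguyen, and Woodruff \cite{NNW} prove a bound of $\Omega(k/\epsilon^2 + k\log(N/k)/\epsilon)$. Neither yields the product of all three factors $k$, $\log(N/k)$, and $1/\epsilon^2$. Bounds on dispersers and extractors \cite{RT} limit the kinds of graphs from which known schemes are built, whereas we make no assumption about how a scheme is built.

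The next section formulates the problem in terms of features. Section \ref{se:lower} presents our lower bounds, and Section \ref{se:upper} recalls the constructions that match them. We close by describing the regimes in which the answer is now known and those in which a logarithmic gap remains. Proofs are in the appendix.

\section{A Set Membership Problem}
\label{se:problem}

Let $\Xscr$ be a universe of $N \geq 2$ elements, let $1 \leq k \leq N$, and let $\epsilon \in (0,1/4]$. A {\it scheme} with $d$ bits stores each set $S \subseteq \Xscr$ with $|S| \leq k$ as a string $\theta_S \in \{0,1\}^d$. Given $x \in \Xscr$, a randomized query algorithm reads at most one bit of the string and then accepts or rejects. For every $S$ and $x$, it must accept with probability at least $1-\epsilon$ if $x \in S$ and at most $\epsilon$ if $x \notin S$. We denote by $d^*(N,k,\epsilon)$ the least $d$ for which a scheme exists. All logarithms are natural.

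Call a scheme {\it plain} if the algorithm always reads one bit and returns its value. Once its random choices are fixed, any query algorithm returns a stored bit, the negation of one, or a constant. By also storing the negations and the two constants, we can therefore convert a scheme with $d$ bits into a plain scheme with $2d+2$ bits.

In a plain scheme, let $\phi_x(b)$ be the probability that the query for $x$ reads location $b$, and write $\phi_x(B) = \sum_{b \in B}\phi_x(b)$ for a set $B$ of locations. Let $T(S)$ be the set of locations at which $\theta_S$ equals one. The acceptance probability is $\phi_x(T(S)) = \theta_S^\top \phi_x$, so correctness means that
\begin{equation}
\label{eq:accuracy}
\max_{x \in \Xscr} \left|\one(x \in S) - \theta_S^\top \phi_x\right| \leq \epsilon \qquad \mbox{whenever } |S| \leq k.
\end{equation}
For $k=1$, this is the uniform approximation of one-hot reward functions considered in \cite{DKWY,VRD}, with different constraints on the features and coefficients.

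\section{A Lower Bound}
\label{se:lower}

Our main result is the following.
\begin{theorem}
\label{th:lower}
There is an absolute constant $c>0$ such that, for all $N$, $k$, and $\epsilon \in (0,1/4]$,
$$d^*(N,k,\epsilon) \geq \frac{c k}{\epsilon^2} \min\left\{k,\ \log \frac{\epsilon^2 N}{k}\right\}.$$
\end{theorem}
\noindent To see where the bound comes from, fix a plain scheme, let $\lambda = \epsilon^2 d/k$, and hide a uniformly random element $X$. We try to provoke a false positive at $X$. Starting from a random set that excludes $X$, we raise the inclusion probabilities of elements that share locations with $X$, until they cover more than an $\epsilon$ fraction of $\phi_X$. The information about $X$ that this bias reveals is controlled by
\begin{equation}
\label{eq:width}
W(x) = \sum_b \frac{\phi_x(b)}{\mu(b)}, \qquad \mbox{where } \mu = \frac{1}{N}\sum_{y \in \Xscr}\phi_y.
\end{equation}
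This is a diagonal counterpart of the squared confidence width $\phi^\top\Psi^{-1}\phi$ used in \cite{VRD,RVR}. Its average over $x$ is at most $d$, and it follows that the biased set reveals only $O(1+\lambda)$ nats about $X$.

The scheme can avoid the false positive only by storing zeros at the shared locations. However, it may do so on no more than an $\epsilon$ fraction of each member's probes. Hence it must be able to tell from the set alone roughly where $X$ probes. With so little information, that is possible only if many elements concentrate their probes on the same few locations. The following lemma makes this precise.
\begin{lemma}
\label{le:concentrate}
Let $C_0 = 320000$. For all plain schemes with $\epsilon \leq 1/800$, $d \leq N/40$, and $C_0\lambda \leq k \leq N$, there is a set $B$ of at most $800\epsilon d$ locations such that
$$\left|\{x \in \Xscr : \phi_x(B) \geq 1/10\}\right| \geq N e^{-8-C_0\lambda}.$$
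\end{lemma}
\noindent Restricting the scheme to these elements and locations gives a much smaller scheme, and Theorem \ref{th:lower} follows by induction.

When $k$ is small, Theorem \ref{th:lower} stops growing with $N$. Our second bound addresses this case. It does not require nonnegative features, and it allows responses that are polynomials in the coefficients.
\begin{theorem}
\label{th:poly}
Let $\eta \in (0,1/3]$, let $t \geq 1$ be an integer, and assume that $\lfloor N/k \rfloor \geq \eta^{-2t}$. Suppose that there is a polynomial map $P_x:\Re^d \to \Re^r$ of degree at most $t$ for each $x \in \Xscr$, and a vector $\theta_S \in \Re^d$ for each $k$-element set $S$, such that
$$\|P_x(\theta_S)\|_2 \geq 1 \ \mbox{ for } x \in S, \qquad \|P_x(\theta_S)\|_2 \leq \eta^t \ \mbox{ for } x \notin S.$$
Then
$$d \geq \frac{k \log \lfloor N/k \rfloor}{56\, \eta^2 \log(1/\eta)}.$$
\end{theorem}
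\noindent The proof multiplies responses together so that an entire set becomes a single needle, and then applies a rank bound. Raising entries to a power to reduce error is Alon's method \cite{Alon}, and Radhakrishnan, Sen, and Venkatesh \cite{RSV} used tensor powers to study membership. What we add is a sum of squared errors over all transversals of a partition of $\Xscr$. This sum factorizes, so we need not discard sets that overlap.

The acceptance probability of a one-probe scheme is affine in the stored bits. Dividing it by $1-\epsilon$ and taking $t=1$ and $\eta = \epsilon/(1-\epsilon)$, we obtain
\begin{equation}
\label{eq:allk}
d^*(N,k,\epsilon) = \Omega\left(\frac{k\log(N/k)}{\epsilon^2\log(1/\epsilon)}\right) \qquad \mbox{for all } N \geq k/\epsilon^2.
\end{equation}

\section{An Upper Bound}
\label{se:upper}

Each term of the minimum in Theorem \ref{th:lower} corresponds to a known construction.
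\begin{theorem}
\label{th:upper}
There is an absolute constant $C$ such that, for all $N$, $k$, and $\epsilon \in (0,1/4]$,
$$d^*(N,k,\epsilon) \leq \frac{Ck}{\epsilon^2}\min\left\{k\left\lceil\frac{\log N}{\log(k/\epsilon)}\right\rceil^2,\ \log\frac{eN}{k}\right\}.$$
\end{theorem}
\noindent We claim no novelty here. The first bound uses the polynomial codes of Kautz and Singleton \cite{KS}. The second is the expander scheme of \cite{BMRV}, with the customary refinement of $\log N$ to $\log(eN/k)$. Both proofs are short, and we include them so that the comparison can be checked.

\section{Discussion}

If $N \geq k/\epsilon^3$, then $\log(\epsilon^2N/k) \geq \frac{1}{3}\log(N/k)$. If also $k \geq \log(N/k)$, Theorems \ref{th:lower} and \ref{th:upper} give
$$d^*(N,k,\epsilon) = \Theta\left(\frac{k}{\epsilon^2}\log\frac{N}{k}\right).$$
The exponent $3$ can be replaced by any constant greater than $2$.

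At the other extreme, when $N \leq k/\epsilon^2$, bit vectors are optimal up to a constant factor. If $N \geq 64k$, this follows from Theorem \ref{th:lower} after relaxing the error to $2\sqrt{k/N}$. If $N < 64k$, it follows from $d^* \geq k$. Table \ref{ta:regimes} summarizes the regimes.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
Regime & $d^*(N,k,\epsilon)$ \\
\hline
$N \leq k/\epsilon^2$ & $\Theta(N)$ \\
$N \geq k/\epsilon^3$ and $k \geq \log(N/k)$ & $\Theta(k\log(N/k)/\epsilon^2)$ \\
$k/\epsilon^3 \leq N \leq (k/\epsilon)^{O(1)}$ and $k < \log(N/k)$ & $\Theta(k^2/\epsilon^2)$ \\
\hline
\end{tabular}
\caption{Regimes in which the space is determined up to a constant factor.}
\label{ta:regimes}
\end{table}

Two corners are not settled up to constants. One has $N/k = \epsilon^{-2-o(1)}$. The other has $k$ much smaller than $\log N$ and $N$ superpolynomial in $k/\epsilon$. In both, \eqref{eq:allk} and Theorem \ref{th:upper} leave a factor of $O(\log(1/\epsilon))$. The second corner contains a classical coding problem, since any family of $w$-element subsets of $\{1,\ldots,d\}$ with pairwise intersections of size at most $\epsilon w$ is a scheme for $k=1$.

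Theorem \ref{th:poly} has two further consequences. The first concerns schemes that make one quantum probe. The amplitudes of the accepting part of the final state are affine in the stored bits \cite{BBCMW}, and their squared norm is the acceptance probability. Separating real and imaginary parts and taking $\eta^2 = \epsilon/(1-\epsilon)$, we find that
$$d = \Omega\left(\frac{k\log(N/k)}{\epsilon\log(1/\epsilon)}\right) \qquad \mbox{for } k/N \leq \epsilon \leq 1/10.$$
The bound of \cite{RSV} has $\epsilon^{1/6}$ in place of the factor $\epsilon$ in the denominator.

The second concerns deterministic sparse recovery. Suppose that, for every $z \in \Re^N$, measurements $Az \in \Re^d$ determine an estimate whose $\ell_1$ error is at most $1+\epsilon$ times that of the best $k$-sparse approximation to $z$. Let $Av=0$ and $|S|=k$. The vectors $v_S$ and $-v_{S^c}$ have the same measurements, and the former is recovered exactly. Hence $\|v\|_1 \leq (1+\epsilon)\|v_{S^c}\|_1$, or equivalently $\|v_S\|_1 \leq \epsilon\|v_{S^c}\|_1$. By the Hahn--Banach theorem, some vector orthogonal to the kernel of $A$ equals one on $S$ and has magnitude at most $\epsilon$ elsewhere. Writing it as $A^\top\theta_S$ and applying Theorem \ref{th:poly} gives
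$$d \geq \frac{k\log\lfloor N/k\rfloor}{56\,\epsilon^2\log(1/\epsilon)} \qquad \mbox{for } \epsilon \leq 1/3 \mbox{ and } \lfloor N/k\rfloor \geq \epsilon^{-2}.$$
This improves the bound of \cite{NNW} quoted in the introduction. It is within a factor of $O(\log(1/\epsilon))$ of the $O(k\log(N/k)/\epsilon^2)$ measurements used by Indyk and Ru\v{z}i\'{c} \cite{IR}.

\appendix

\section{Proof of Theorem \ref{th:lower}}

We first prove Lemma \ref{le:concentrate} and then carry out the induction. No attempt is made to optimize constants.

\begin{proof}[Proof of Lemma \ref{le:concentrate}]
Define $\mu$ and $W$ by \eqref{eq:width}. Locations with $\mu(b)=0$ are never read, and we omit them throughout. Summing first over $x$ shows that
\begin{equation}
\label{eq:width-sum}
\frac{1}{N}\sum_x W(x) \leq d.
\end{equation}

\medskip\noindent{\it Heavy and light users of a location.}
For each location $b$, let $Y_b$ be a random element equal to $y$ with probability $\phi_y(b)/(N\mu(b))$. Let $h_b$ be a median of $\phi_{Y_b}(b)$, so that each of the events $\phi_{Y_b}(b) \geq h_b$ and $\phi_{Y_b}(b) \leq h_b$ has probability at least $1/2$. Let $\pi_b$ be the distribution of $Y_b$ conditioned on the second event, and let
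$$H_x = \{b : \phi_x(b) \geq h_b\}.$$
These definitions give
\begin{equation}
\label{eq:median}
\frac{1}{N}\sum_x \phi_x(H_x) \geq \frac{1}{2}
\qquad \mbox{and} \qquad
\pi_b(y) \leq \frac{2\min\{\phi_y(b), h_b\}}{N\mu(b)}.
\end{equation}

\medskip\noindent{\it A biased random set.}
Let
$$a = 20\epsilon, \qquad q = \frac{k}{20N}, \qquad r_x(y) = a \max_{b \in H_x}\pi_b(y),$$
with $r_x(y)=0$ if $H_x$ is empty. Our assumptions give $a \leq 1/40$ and $q \leq 1/20$. For $b \in H_x$, \eqref{eq:median} implies
$$\sum_y \pi_b(y)^2 \leq \max_y \pi_b(y) \leq \frac{2\phi_x(b)}{N\mu(b)}.$$
Hence $\sum_y r_x(y)^2 \leq 2a^2W(x)/N$, and by \eqref{eq:width-sum},
\begin{equation}
\label{eq:energy}
\frac{1}{N}\sum_x\sum_y \frac{r_x(y)^2}{q} \leq \frac{40a^2d}{k} = 16000\lambda.
\end{equation}

We compare two distributions on pairs $(X,S)$. Under both, $X$ is uniform on $\Xscr$ and, given $X$, elements enter $S$ independently. Under $\Q$, each element enters with probability $q$, so $S$ is independent of $X$. Under $\Prob$, given $X=x$, the element $x$ never enters and each $y \neq x$ enters with probability $\max\{q,r_x(y)\}$. We write $\Prob_x$ for $\Prob$ conditioned on $X=x$, and $\E$ and $\E_x$ for the expectations under $\Prob$ and $\Prob_x$.

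Since $\max\{q,r\} \leq q + r^2/q$, \eqref{eq:energy} gives $\E|S| \leq k/20 + 16000\lambda \leq k/10$. By Markov's inequality,
\begin{equation}
\label{eq:size}
\Prob(|S| \geq k) \leq \frac{1}{10}.
\end{equation}
The relative entropy of a Bernoulli distribution with mean $p$ with respect to one with mean $q$ is at most $(p-q)^2/(q(1-q))$. This is at most $2r_x(y)^2/q$ for each $y \neq x$, and at most $1/10$ for $y=x$. Therefore,
\begin{equation}
\label{eq:kl}
{\rm KL}(\Prob \,\|\, \Q) \leq \frac{1}{10} + 32000\lambda.
\end{equation}

\medskip\noindent{\it Locations at which the scheme stores zeros.}
For $|S|<k$, let
$$D(S,b) = \sum_y \pi_b(y)\, \one\big(b \notin T(S\cup\{y\})\big).$$
The scheme must accept $y$ with probability at least $1-\epsilon$ when it stores $S \cup\{y\}$. Together with \eqref{eq:median}, this gives
$$\sum_b \mu(b) D(S,b) \leq \frac{2}{N}\sum_y \Big(1-\phi_y\big(T(S\cup\{y\})\big)\Big) \leq 2\epsilon.$$
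It follows that the set
$$B(S) = \left\{b : \mu(b) \geq \frac{1}{20d},\ D(S,b) > \frac{1}{20}\right\}$$
has at most $800\epsilon d$ elements. Since $D(S,b) \leq 1$, we also have
\begin{equation}
\label{eq:D}
D(S,b) \leq \frac{1}{20} + \one\left(\mu(b) < \frac{1}{20d}\right) + \one\big(b \in B(S)\big).
\end{equation}
For $|S| \geq k$, let $B(S) = \emptyset$. Note that $B(S)$ is a function of $S$ alone.

\medskip\noindent{\it The hidden element often probes $B(S)$.}
Let $G_b$ be the family of sets $S$ with $|S| \leq k$ and $b \in T(S)$. Fix $x$ and $b \in H_x$, and draw $S$ from $\Prob_x$. Mark each $y \in S$ independently with probability $a\pi_b(y)/\max\{q,r_x(y)\}$, which is at most one. Overall, each $y \neq x$ is marked with probability $a\pi_b(y)$.

Conditioning on $y$ being marked forces $y$ into the set and does not affect other elements. The set then has the unconditional distribution of $S\cup\{y\}$, and some other element is marked with probability at most $a$. The events that $y$ is the only marked element are disjoint for distinct $y$. Hence
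\begin{align*}
\frac{1}{a}\Prob_x(S \in G_b)
&\geq \sum_{y \neq x}\pi_b(y)\Big(\Prob_x\big(S\cup\{y\} \in G_b\big) - a\Big) \\
&\geq \E_x\Big[\one(|S|<k)\big(1-D(S,b)\big)\Big] - \pi_b(x) - a \\
&\geq 1 - \Prob_x(|S| \geq k) - \frac{1}{20} - \one\left(\mu(b)<\frac{1}{20d}\right) \\
&\qquad - \Prob_x\big(b \in B(S)\big) - \pi_b(x) - a,
\end{align*}
where the last step uses \eqref{eq:D}.

Multiply this inequality by $\phi_x(b)/N$ and sum over all $x$ and all $b \in H_x$. Because $X \notin S$ under $\Prob$, the left side sums to at most
$$\frac{1}{a}\E\big[\one(|S| \leq k)\,\phi_X(T(S))\big] \leq \frac{\epsilon}{a} = \frac{1}{20}.$$
On the right, the leading term sums to at least $1/2$ by \eqref{eq:median}. We bound each subtracted term by extending its sum to all $b$, using \eqref{eq:size} and
$$\sum_b \mu(b)\,\one\left(\mu(b)<\frac{1}{20d}\right) \leq \frac{1}{20},
\qquad
\frac{1}{N}\sum_{x,b}\phi_x(b)\pi_b(x) \leq \frac{d}{N} \leq \frac{1}{40}.$$
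The result is
$$\frac{1}{20} \geq \frac{1}{2} - \frac{1}{10} - \frac{1}{20} - \frac{1}{20} - \E\big[\phi_X(B(S))\big] - \frac{1}{40} - \frac{1}{40},$$
that is, $\E[\phi_X(B(S))] \geq 1/5$. Since $\phi_X(B(S)) \leq 1$, the event
$$F = \{\phi_X(B(S)) \geq 1/10\}$$
satisfies $\Prob(F) \geq 1/10$.

\medskip\noindent{\it Removing the bias.}
The data processing inequality gives the standard change-of-measure bound
$${\rm KL}(\Prob\,\|\,\Q) \geq \Prob(F)\log\frac{1}{\Q(F)} - \log 2.$$
Combining it with \eqref{eq:kl} yields $\Q(F) \geq e^{-8-C_0\lambda}$. Under $\Q$, the element $X$ is uniform and independent of $S$. Hence there is a fixed $S$ for which at least $Ne^{-8-C_0\lambda}$ elements $x$ satisfy $\phi_x(B(S)) \geq 1/10$. We take $B = B(S)$.
\end{proof}

To prove the theorem, let $C_1 = 10^{16}$. We claim that every plain scheme with error at most $\epsilon \leq 1/4$ satisfies
\begin{equation}
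\label{eq:claim}
\min\left\{k,\ \log\frac{\epsilon^2N}{k}\right\} \leq C_1\lambda, \qquad \mbox{where } \lambda = \frac{\epsilon^2d}{k}.
\end{equation}
Here we allow any $N \geq 1$ and $k \geq 1$. We use strong induction on $d$, for all values of the other parameters at once. The claim is immediate in four cases.
\begin{enumerate}
\item If $N \leq k$, the left side of \eqref{eq:claim} is negative.
\item If $N>k$ and $\epsilon > 10^{-8}$, we count. Distinct sets must be stored as distinct strings, so $2^d \geq \binom{N}{k} \geq (N/k)^k$ and $C_1\lambda \geq \log(N/k)$.
\item If $d > N/40$, then $40\lambda > \epsilon^2N/k \geq \log(\epsilon^2N/k)$.
\item If $C_0\lambda > k$, then $C_1\lambda > k$.
\end{enumerate}

Otherwise, Lemma \ref{le:concentrate} provides a set $B$. Let $\Xscr'$ be the nonempty set of elements with $\phi_x(B) \geq 1/10$. Define a plain scheme on $\Xscr'$ that keeps only the locations in $B$ and probes according to $\phi_x$ conditioned on $B$. Conditioning multiplies each error probability by at most $10$, so this scheme certainly has error at most $\epsilon' = 100\epsilon \leq 1/4$. It uses $d' \leq 800\epsilon d < d$ bits. With $N' = |\Xscr'|$, we have
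$$\lambda' = \frac{\epsilon'^2d'}{k} \leq 8\cdot 10^6\,\epsilon\lambda \leq \frac{\lambda}{2}$$
and
$$\epsilon'^2N' \geq 10^4e^{-8-C_0\lambda}\epsilon^2N \geq e^{-C_0\lambda}\epsilon^2N.$$
The induction hypothesis now gives
\begin{align*}
\min\left\{k,\ \log\frac{\epsilon^2N}{k}\right\}
&\leq \min\left\{k,\ \log\frac{\epsilon'^2N'}{k}\right\} + C_0\lambda \\
&\leq \frac{C_1\lambda}{2} + C_0\lambda \leq C_1\lambda,
\end{align*}
which proves \eqref{eq:claim}. An arbitrary scheme with $d \geq 1$ bits yields a plain scheme with $2d+2 \leq 4d$ bits, so Theorem \ref{th:lower} holds with $c = 1/(4C_1)$. \qed

\section{Proof of Theorem \ref{th:poly}}

The following lemma resembles the width argument of \cite{VRD,RVR} with all points included at once, which removes the need for norm constraints. It is a version of the rank bound underlying \cite{Alon}.
\begin{lemma}
\label{le:width}
Let $f_1,\ldots,f_M$ belong to a $D$-dimensional space of real functions, and let $z_1,\ldots,z_M$ be points. If $f_j(z_j)=1$ and $\sum_i f_j(z_i)^2 \leq R$ for every $j$, then $M \leq RD$.
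\end{lemma}
\begin{proof}
Write $f_j(z_i) = \rho_j^\top\psi_i$, where $\rho_j,\psi_i \in \Re^D$. By reducing $D$ if necessary, we may assume that $\Psi = \sum_i\psi_i\psi_i^\top$ is invertible. The Cauchy--Schwarz inequality gives
$$1 = (\rho_j^\top\psi_j)^2 \leq (\rho_j^\top\Psi\rho_j)(\psi_j^\top\Psi^{-1}\psi_j) \leq R\,\psi_j^\top\Psi^{-1}\psi_j.$$
Now sum over $j$ and use $\sum_j\psi_j^\top\Psi^{-1}\psi_j = {\rm trace}(\Psi^{-1}\Psi) = D$.
\end{proof}

Let $n = \lfloor N/k\rfloor$, and fix $k$ disjoint blocks of $n$ elements. We consider only the $n^k$ transversals, that is, the sets consisting of one element from each block. Let
$$p = \left\lfloor\frac{\log n}{2t\log(1/\eta)}\right\rfloor \qquad \mbox{and} \qquad L = kpt.$$
The assumption $n \geq \eta^{-2t}$ gives $p \geq 1$. It follows that
\begin{equation}
\label{eq:p}
n\eta^{2tp} \geq 1 \qquad \mbox{and} \qquad L \geq \frac{k\log n}{4\log(1/\eta)}.
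\end{equation}

For each transversal $S$ and each $x \in S$, choose $u_{x,S} \in \Re^r$ with $\|u_{x,S}\|_2 \leq 1$ and $u_{x,S}^\top P_x(\theta_S)=1$. Define
$$f_S(\theta) = \prod_{x \in S}\big(u_{x,S}^\top P_x(\theta)\big)^p,$$
a polynomial of degree at most $L$ with $f_S(\theta_S)=1$. For another transversal $S'$, each factor with $x \notin S'$ has magnitude at most $\eta^{tp}$ at $\theta_{S'}$. Factors with $x \in S'$ may be large, because the theorem places no upper bound on the responses of members. To account for this, let
$$m_{S'} = \prod_{x \in S'}\|P_x(\theta_{S'})\|_2^{p} \qquad \mbox{and} \qquad g_S(S') = \frac{m_S\, f_S(\theta_{S'})}{m_{S'}},$$
and make the specific choice $u_{x,S} = P_x(\theta_S)/\|P_x(\theta_S)\|_2^2$. Then $g_S(S)=1$. Since every factor of $m_{S'}$ is at least one,
$$|g_S(S')| \leq \frac{\prod_{x \in S}\|P_x(\theta_{S'})\|_2^p}{\prod_{x \in S'}\|P_x(\theta_{S'})\|_2^p} \leq \eta^{tp\,|S\setminus S'|}.$$
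Summing block by block and using \eqref{eq:p},
$$\sum_{S'} g_S(S')^2 \leq \big(1+(n-1)\eta^{2tp}\big)^k \leq \big(2n\eta^{2tp}\big)^k.$$

Each $g_S$ has the form $S' \mapsto f(\theta_{S'})/m_{S'}$ for a polynomial $f$ of degree at most $L$ in $d$ variables. Such functions form a space of dimension at most $\binom{d+L}{L}$. By Lemma \ref{le:width} and $k \leq L$,
$$\left(\frac{e(d+L)}{L}\right)^L \geq \binom{d+L}{L} \geq 2^{-k}\eta^{-2L} \geq \left(\frac{1}{2\eta^2}\right)^L.$$
Since $\eta \leq 1/3$, we conclude that
$$d \geq L\left(\frac{1}{2e\eta^2}-1\right) \geq \frac{L}{14\eta^2}.$$
The theorem follows from \eqref{eq:p}. \qed

\section{Proof of Theorem \ref{th:upper}}

For the first bound, let $K = \lceil\log N/\log(k/\epsilon)\rceil$ and choose a prime $p$ between $kK/\epsilon$ and $2kK/\epsilon$. Since $p^K \geq N$, we can assign to each element $x$ a distinct polynomial $f_x$ of degree less than $K$ over $\mathbb{F}_p$. The locations are the $p^2$ points of $\mathbb{F}_p^2$, and $\phi_x$ is uniform on the graph of $f_x$. Let $T(S)$ be the union of the graphs of the members of $S$. Members are always accepted. Two distinct graphs share fewer than $K$ points, so a nonmember is accepted with probability at most $kK/p \leq \epsilon$.

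For the second bound, take $w = \lceil 2\epsilon^{-1}\log(eN/k)\rceil$ tables, each with $m = \lceil 4e^3k/\epsilon\rceil$ locations. Assign to each element one uniformly random location in each table, independently, and let $\phi_x$ be uniform on the $w$ locations of $x$. Write $\Gamma(A)$ for the set of locations assigned to elements of $A$.

Fix a set $A$ of size $j$, with $1 \leq j \leq 2k$, and reveal its $jw$ locations in sequence. Each repeats an earlier one with conditional probability at most $j/m$. Let $\ell = \epsilon w/2$, so that $\ell \geq \log(eN/k) \geq 1$. By the Chernoff bound, the probability of at least $j\ell$ repeats is at most
$$\left(\frac{2ej}{\epsilon m}\right)^{j\ell} \leq \left(e^{-2\ell}\,\frac{j}{2k}\right)^j.$$
There are at most $(eN/j)^j$ such sets, and the product of these two quantities is at most $5^{-j}$. Summing over $j$ shows that some assignment satisfies
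\begin{equation}
\label{eq:expansion}
|\Gamma(A)| > (1-\epsilon/2)\,w|A| \qquad \mbox{whenever } 1 \leq |A| \leq 2k.
\end{equation}
Fix such an assignment. If $1 \leq |A| \leq k$, then fewer than $|A|$ elements $x \notin A$ have $\phi_x(\Gamma(A)) > \epsilon$. Otherwise, adding $|A|$ of them to $A$ would violate \eqref{eq:expansion}.

We show by induction on $|A|$ that, for all disjoint $A,U \subseteq \Xscr$ with $|A| \leq k$, some set $T$ of locations has $\phi_x(T) \geq 1-\epsilon$ for $x \in A$ and $\phi_x(T) \leq \epsilon$ for $x \in U$. If $A$ is empty, take $T=\emptyset$. Otherwise, the set
$$A' = \{x \in U : \phi_x(\Gamma(A)) > \epsilon\}$$
is smaller than $A$. Let $T'$ be the set that the induction hypothesis provides for the pair $(A',A)$. Then $T = \Gamma(A)\setminus T'$ has the required properties. Taking $(A,U) = (S,\Xscr\setminus S)$ gives a scheme with $wm = O(k\log(eN/k)/\epsilon^2)$ bits. \qed

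\end{document}
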